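# THREE GAUSSIANS SUFFICE: A SIMPLE PRIVACY PROOF FOR NON-INTERACTIVE BLIND AVERAGING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In blind averaging, every user trains a model and perturbs it with a share of Gaussian noise, and one secure summation reveals the mean. The main theorem of the Distributed DPHelmet paper states that this protocol is differentially private. Its proof delegates the analytic work to the Gaussian mechanism theorem and a composition theorem.

We give a short proof that needs neither. By the weighted AM–GM inequality, a Gaussian density is pointwise at most $e^\varepsilon$ times a shifted copy plus $\delta$ times a third Gaussian density. Integrating this inequality against the attacker's acceptance probability proves the theorem with its original constants, on a range of $\varepsilon$ that contains the original range. We also show that some upper limit on the range is necessary.

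## 1 INTRODUCTION

A privacy proof for distributed learning has to explain why many small noise shares, each too weak by itself, together hide a data point. For Secure Distributed DP-Helmet this is the content of the main theorem of Anonymous (n.d., Thm. 8), a paper we refer to as DPH. With $k$ classes and noise multiplier $\sigma$, the protocol is computationally $(\varepsilon,\delta+(1+e^\varepsilon)\nu)$-differentially private (DP) for

$$\varepsilon\ \ge\ \varepsilon_0:=\frac{k\sqrt{2L}}{\sigma},\qquad\text{where } L:=\ln\frac{1.25\,k}{\delta}. \tag{1}$$

Here $\nu$ is the negligible error of the secure summation. The theorem inherits the restriction $\varepsilon<1$ from the Gaussian mechanism lemma that its proof invokes (DPH, Lem. 3).

That lemma contains the difficulty. Behind it are a reduction to one dimension, a split into good and bad outputs, a Gaussian tail estimate, a computation of the constant $1.25$, and composition over the classes (Dwork & Roth, 2014, Thms. A.1 and B.1).

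**Contribution.** We make three contributions.

**(1) One pointwise inequality replaces the Gaussian mechanism theorem.** Lem. 5 follows by expanding two squares and applying AM–GM. It holds in every dimension, so it treats all classes together.

**(2) One integration gives the main theorem.** We apply the inequality directly to the simulated attacker. The proof of Thm. 6 uses no tail bound, optimization, case distinction, composition or post-processing theorem. It evaluates no integral other than the total mass of a density.

**(3) Nothing is lost.** We obtain the same $\varepsilon_0$, $\delta$ and cryptographic error whenever $\varepsilon_0\le 1+2(k-1)L$. For ten classes and $\delta=10^{-5}$, this allows $\varepsilon_0\le 253$. The printed statement in DPH omits an upper limit, and Lem. 8 shows that it is false without one.

## 2 RELATED WORK

Tbl. 1 lists the routes to (1) that we know of, with the work that each requires once its citations are unfolded.

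Table 1: Analytic ingredients for the Gaussian step. The last column says whether the route reaches (1) for every $k$ and every $\varepsilon<1$. (✓) means that the cited bound must first be specialized and estimated.

| Route | Ingredients | Reaches (1) |
|---|---|---|
| Tail bound (Dwork & Roth, 2014), used in DPH | reduction to one dimension, bad event, tail estimate, composition | ✓ |
| Exact formula (Balle & Wang, 2018; Sommer et al., 2019) | law of the privacy loss, optimal event, monotonicity in the shift, estimates of the normal distribution function | (✓) |
| Basic Rényi conversion (Bun & Steinke, 2016; Mironov, 2017) | Gaussian Rényi divergence, Markov or Hölder inequality, choice of order | no |
| Refined Rényi conversion (Canonne et al., 2020) | Gaussian Rényi divergence, expectation formula for $\delta$, one-variable maximization, choice of order | (✓) |
| **This work** | expanding two squares, AM–GM | ✓ |

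**Rényi conversions.** The basic conversion is short but misses the constant. For $k=1$, $\delta=10^{-5}$ and $\varepsilon_0$ close to $1$, its best order gives about $1.3\,\delta$. Sharper conversions are due to Balle et al. (2020), Asoodeh et al. (2020) and Canonne et al. (2020, Prop. 12).

The last of these is the closest earlier work, and Lem. 5 can be viewed as a pointwise Gaussian form of its argument. At order $1+\lambda$, their bound is our coefficient $\delta_*$ multiplied by $(\lambda/(1+\lambda))^\lambda$. Our third Gaussian is the tilted density that appears when one completes the square in the Rényi divergence. We therefore claim no new numerical bound for Gaussian noise. What we add is that the divergence computation and the conversion collapse into one use of AM–GM, with a weight for which the constant $1.25$ is immediate.

**The protocol.** Adding noise in shares goes back to Dwork et al. (2006), and DPH builds on the secure model averaging of Jayaraman et al. (2018). Our bookkeeping of the mean, the variance and the simulation error follows DPH, and we derive it in full. Kirschte et al. (2022, revised version) analyze the same protocol using the exact formula of Sommer et al. (2019).

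## 3 PRELIMINARIES

### 3.1 Differential Privacy and Secure Summation

Two datasets are *neighboring* if they differ in at most one record. All norms are Euclidean, and $\varphi(x)=(2\pi)^{-d/2}e^{-\|x\|^2/2}$ is the standard Gaussian density on $\mathbb R^d$. The following definitions describe the setting of DPH.

**Definition 1** (Sensitivity). *A learning algorithm $T$ outputs one model per class, and we write $T(D)=(T_1(D),\dots,T_k(D))\in\mathbb R^d$. It is $s$-sensitivity-bounded if $\|T_j(D)-T_j(D')\|\le s$ for all classes $j$ and all neighboring $D,D'$. For randomized $T$, this is required for each value of its coins.*

**Definition 2** (Computational DP; Mironov et al., 2009). *A protocol is computationally $(\varepsilon,\delta')$-DP if $p\le e^\varepsilon p'+\delta'$ for every polynomial-time attacker and all neighboring datasets $\mho,\mho'$. Here $p$ and $p'$ are the probabilities that the attacker outputs $1$ in executions on $\mho$ and $\mho'$. A negligible summand in $\delta'$ may depend on the attacker.*

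**Definition 3** (Secure summation). *A protocol $\pi$ is a secure summation if there is a polynomial-time simulator $\mathrm{Sim}$ with the following property. For every attacker $\mathcal A$ that corrupts an admissible set $C$ of users, there is a function $\nu$, negligible in the security parameter, such that for all inputs $y_1,\dots,y_n$,*

$$\Big|\Pr\big[\langle\mathcal A,\mathrm{Real}_\pi(y_1,\dots,y_n)\rangle=1\big]-\Pr\big[\langle\mathcal A,\mathrm{Sim}(C,\textstyle\sum_i y_i)\rangle=1\big]\Big|\le\nu .$$

*The expression $\langle\mathcal A,X\rangle$ is the output of $\mathcal A$ after interacting with $X$.*

**Definition 4** (Configuration). *A configuration $\zeta$ specifies $n$ users with local datasets $D^{(i)}$, which together form $\mho$. It also specifies a set $H$ of at least $tn$ honest users, an $s$-sensitivity-bounded algorithm $T$ for $k$ classes, and a noise multiplier $\sigma$, where $t,s,\sigma>0$.*

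### 3.2 Elementary Facts

The proof of the main theorem uses two textbook facts. First, a sum of independent Gaussians is Gaussian, and the variances add. Second, the weighted AM–GM inequality states that

$$(a^\lambda b)^{1/(1+\lambda)}\le\frac{\lambda a+b}{1+\lambda}\qquad(a,b,\lambda>0).$$

## 4 SECURE DISTRIBUTED DP-HELMET: SYSTEM DESIGN

Alg. 1 restates the protocol (DPH, Alg. 2) in our notation.

> **Algorithm 1:** Secure Distributed DP-Helmet$(\zeta)$
>
> **User $i$:** draw a fresh $Z_i\sim\mathcal N(0,I_d)$ and take part in $\pi$ with the input
> $$y_i=\frac1n\Big(T(D^{(i)})+\frac{\sigma s}{\sqrt{tn}}\,Z_i\Big).$$
> **Server:** take part in $\pi$, whose result is $\sum_i y_i$.

**Threat model & security goals.** As in DPH, a fixed set of corrupted users follows the protocol and colludes. The attacker may know both of the neighboring datasets and tries to tell which one was used. The tolerated fractions of dropouts and corruptions enter through the assumption that $\pi$ satisfies Def. 3.

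### 4.1 Security of Secure Distributed DP-Helmet

After rescaling, the sum has density $\varphi(x)$ on one dataset and $\varphi(x+v)$ on its neighbor. We place a third Gaussian on the opposite side, with center $\lambda v$. Then $\varphi(x)$ is proportional to a weighted geometric mean of the two outer densities, and AM–GM bounds it by a sum.

**Lemma 5** (Three Gaussians). *Let $\varepsilon,\lambda>0$ and $v\in\mathbb R^d$ satisfy $\lambda\|v\|^2\le\varepsilon$. Then, for all $x\in\mathbb R^d$,*

$$\varphi(x)\le e^{\varepsilon}\varphi(x+v)+\delta_*\,\varphi(x-\lambda v),\qquad\text{where }\ \delta_*:=\frac{e^{(1-\lambda)\varepsilon/2}}{1+\lambda}. \tag{2}$$

Appx. A contains the proof. The last term of (2) has total mass $\delta_*$, which is the additive error in the DP guarantee.

**Theorem 6** (Main Theorem, simplified). *Let $\zeta$ be a configuration, let $\delta\in(0,1]$, and suppose that $\varepsilon_0\le1+2(k-1)L$ in (1). Then Alg. 1 is computationally $(\varepsilon,\delta+\nu_1)$-DP for every $\varepsilon\ge\varepsilon_0$, with $\nu_1$ negligible.*

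Appx. B gives the full version and proves it. The hypothesis holds whenever $\varepsilon_0\le1$, which covers the range of DPH. It even holds whenever $\varepsilon_0\le k$, because $2L>1$ for $k\ge2$. So it also covers the range obtained by applying the classical Gaussian mechanism theorem to each class with budget $\varepsilon/k<1$.

The data enter the proof only through the distance between two means. Two variants follow at once (cf. Appx. B).

**Corollary 7** (Groups and joint sensitivity). *For datasets that differ in at most $\Upsilon$ records, the guarantees of Thm. 6 hold with $\sigma/\Upsilon$ in place of $\sigma$. If $s$ bounds the sensitivity of the whole vector $T(D)$, they hold with $1$ in place of $k$.*

## 5 LIMITATIONS & DISCUSSION

**The range of $\varepsilon$.** The classical Gaussian calibration is known to fail for large $\varepsilon$ (Balle & Wang, 2018, Sec. 2.3; Zhao et al., 2019). The same obstruction applies to (1), so no proof can remove the upper limit altogether.

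**Lemma 8** (An upper limit is necessary). *For every $k\ge1$ and $\delta\in(0,1/4]$, there is a configuration with $\varepsilon_0=4kL$ for which releasing the result of Alg. 1 is not computationally $(\varepsilon_0,1/3)$-DP. In particular, it is not $(\varepsilon_0,\delta+\nu_1)$-DP for any negligible $\nu_1$.*

The proof, in Appx. C, is not needed for Thm. 6. For large $k$, the lemma shows that our limit is within a factor of about two of the best possible. For numerical privacy accounting, the exact formula of Balle & Wang (2018) remains preferable.

**Weaker summation guarantees.** Def. 3 follows DPH in giving the simulator only $C$ and the sum. Our proof still applies if the simulator also receives the inputs of the corrupted users, provided that the changed record belongs to an honest user. After the conditioning in Appx. B, those inputs are the same constants in both executions. The proof also applies if the sum omits a fixed set of dropouts, provided that at least $tn$ honest users remain.

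## REFERENCES

Anonymous. Distributed DPHelmet: Differentially private non-interactive convex blind averaging. Manuscript under double-blind review, n.d.

Shahab Asoodeh, Jiachun Liao, Flavio P. Calmon, Oliver Kosut, and Lalitha Sankar. A better bound gives a hundred rounds: Enhanced privacy guarantees via $f$-divergences. In *ISIT*, 2020.

Borja Balle and Yu-Xiang Wang. Improving the Gaussian mechanism for differential privacy: Analytical calibration and optimal denoising. In *ICML*, 2018. arXiv:1805.06530.

Borja Balle, Gilles Barthe, Marco Gaboardi, Justin Hsu, and Tetsuya Sato. Hypothesis testing interpretations and Rényi differential privacy. In *AISTATS*, 2020. arXiv:1905.09982.

Mark Bun and Thomas Steinke. Concentrated differential privacy: Simplifications, extensions, and lower bounds. In *TCC*, 2016. arXiv:1605.02065.

Clément L. Canonne, Gautam Kamath, and Thomas Steinke. The discrete Gaussian for differential privacy. In *NeurIPS*, 2020. arXiv:2004.00010.

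Cynthia Dwork and Aaron Roth. The algorithmic foundations of differential privacy. *Foundations and Trends in Theoretical Computer Science*, 9(3–4), 2014.

Cynthia Dwork, Krishnaram Kenthapadi, Frank McSherry, Ilya Mironov, and Moni Naor. Our data, ourselves: Privacy via distributed noise generation. In *EUROCRYPT*, 2006.

Bargav Jayaraman, Lingxiao Wang, David Evans, and Quanquan Gu. Distributed learning without distress: Privacy-preserving empirical risk minimization. In *NeurIPS*, 2018.

Moritz Kirschte, Sebastian Meiser, Saman Ardalan, and Esfandiar Mohammadi. Private blind model averaging – distributed, non-interactive, and convergent. arXiv:2211.02003, 2022. Revised version accepted at IEEE SaTML.

Ilya Mironov. Rényi differential privacy. In *CSF*, 2017. arXiv:1702.07476.

Ilya Mironov, Omkant Pandey, Omer Reingold, and Salil Vadhan. Computational differential privacy. In *CRYPTO*, 2009.

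David M. Sommer, Sebastian Meiser, and Esfandiar Mohammadi. Privacy loss classes: The central limit theorem in differential privacy. *Proceedings on Privacy Enhancing Technologies*, 2019(2):245–269, 2019.

Jun Zhao et al. Reviewing and improving the Gaussian mechanism for differential privacy. arXiv:1911.12060, 2019.

## A PROOF OF LEM. 5

**Lemma 5** (restated). *If $\varepsilon,\lambda>0$ and $\lambda\|v\|^2\le\varepsilon$, then (2) holds for all $x\in\mathbb R^d$.*

*Proof.* Put $a=e^\varepsilon\varphi(x+v)$ and $b=e^{(1-\lambda)\varepsilon/2}\varphi(x-\lambda v)$. Expanding the squares gives

$$\ln\frac a{\varphi(x)}=\varepsilon-x^Tv-\frac{\|v\|^2}2,\qquad \ln\frac b{\varphi(x)}=\frac{(1-\lambda)\varepsilon}2+\lambda x^Tv-\frac{\lambda^2\|v\|^2}2 .$$

Adding $\lambda$ times the first expression to the second cancels $x$ and leaves $\frac{1+\lambda}2(\varepsilon-\lambda\|v\|^2)\ge0$. Hence, by AM–GM,

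$$\varphi(x)\le(a^\lambda b)^{1/(1+\lambda)}\le\frac{\lambda a+b}{1+\lambda}\le a+\frac b{1+\lambda}.\qquad\square$$

## B PROOF OF THM. 6

**Theorem 6** (Main Theorem, full). *Let $\zeta$ be a configuration. Let $\pi$ be a secure summation as in Def. 3, with error $\nu$, for given maximal fractions $\rho,\gamma\in[0,1]$ of dropouts and corrupted users.*

*(a) For every $\varepsilon>0$, Alg. 1 is computationally $(\varepsilon,\delta_*+(1+e^\varepsilon)\nu)$-DP, where $\delta_*$ is given by (2) with $\lambda=\varepsilon\sigma^2/k$.*

*(b) Let $\delta\in(0,1]$, $L=\ln(1.25k/\delta)$ and $\varepsilon_0=k\sqrt{2L}/\sigma$. If $\varepsilon_0\le1+2(k-1)L$, then Alg. 1 is computationally $(\varepsilon,\delta+(1+e^\varepsilon)\nu)$-DP for every $\varepsilon\ge\varepsilon_0$.*

*Both bounds hold against every attacker for which Def. 3 holds, whether efficient or not.*

*Proof.* (a) Fix an attacker $\mathcal A$ and neighboring datasets $\mho,\mho'$. Condition on all training coins and on the $Z_i$ with $i\notin H$, using the same values in both executions. Let $p,p'$ be the conditional probabilities that $\mathcal A$ outputs $1$. It suffices to prove the DP inequality for $p,p'$, since averaging preserves it.

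The sum $\sum_i y_i$ now equals $m+\tau Z$ on $\mho$ and $m'+\tau Z$ on $\mho'$. Here $m,m'$ are constants, $Z\sim\mathcal N(0,I_d)$, and

$$\tau^2=\frac{|H|}{n^2}\cdot\frac{\sigma^2s^2}{tn}\ge\frac{\sigma^2s^2}{n^2},\qquad\|m-m'\|^2\le\frac{ks^2}{n^2}. \tag{3}$$

The second bound holds because only one user's input changes, by at most $s/n$ in each of its $k$ blocks. So $v:=(m-m')/\tau$ satisfies $\lambda\|v\|^2\le\lambda k/\sigma^2=\varepsilon$. The sum on $\mho'$ is $m+\tau(Z-v)$, and $Z-v$ has density $\varphi(x+v)$.

Let $g(x):=\Pr[\langle\mathcal A,\mathrm{Sim}(C,m+\tau x)\rangle=1]\in[0,1]$. Then

$$p-\nu\ \le\int g(x)\varphi(x)\,dx\ \le\ e^\varepsilon\!\int g(x)\varphi(x+v)\,dx+\delta_*\ \le\ e^\varepsilon(p'+\nu)+\delta_* .$$

The outer inequalities are Def. 3, averaged over the honest noise. The middle one is Lem. 5 together with $\int g(x)\varphi(x-\lambda v)\,dx\le1$. This proves (a).

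(b) The claim weakens as $\varepsilon$ grows, so we apply (a) with $\varepsilon=\varepsilon_0$. Then $\lambda\varepsilon_0=2kL$. Since $L\ge\ln1.25\ge1/5$, we have $\varepsilon_0\le1+2(k-1)L\le5kL$, and thus $\lambda\ge0.4$. Therefore

$$\delta_*=\frac{e^{\varepsilon_0/2-kL}}{1+\lambda}\le\frac{e^{1/2-L}}{1.4}=\frac{\sqrt e}{1.75}\cdot\frac\delta k<\delta,$$

because $e<3<1.75^2$. $\square$

*Proof of Cor. 7.* For $\Upsilon$ changed records, the triangle inequality multiplies the bound on $\|m-m'\|$ in (3) by $\Upsilon$, so $\|v\|^2\le k/(\sigma/\Upsilon)^2$. Under a joint sensitivity bound, the factor $k$ in (3) becomes $1$. The rest of the proof is unchanged. $\square$

## C PROOF OF LEM. 8

**Lemma 8** (restated). *For every $k\ge1$ and $\delta\in(0,1/4]$, there is a configuration with $\varepsilon_0=4kL$ whose released sum is not computationally $(\varepsilon_0,1/3)$-DP.*

*Proof.* Let all users be honest, and take $t=1$ and $\sigma=1/\sqrt{8L}$, so that $\varepsilon_0=4kL$. Fix a record $z$ and a vector $u$ of norm $s$. For each class $j$, let $T_j(D)$ be $u$ times the number of copies of $z$ in $D$. This algorithm is $s$-sensitivity-bounded.

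Let $\mho$ contain $z$, and obtain $\mho'$ by replacing one copy of $z$ with a different record. Both bounds in (3) are then equalities. Hence $\mu:=\|v\|$ satisfies $\mu^2=8kL=2\varepsilon_0$, and $\mu^2>8$ because $L\ge\ln5$.

Consider the attacker that sees the sum $y$ and outputs $1$ exactly when $(y-m)^Tv>0$. On $\mho$ it does so with probability $p=1/2$. On $\mho'$ the probability is

$$p'=\int_\mu^\infty\frac{e^{-r^2/2}}{\sqrt{2\pi}}\,dr\le\int_\mu^\infty\frac r\mu\cdot\frac{e^{-r^2/2}}{\sqrt{2\pi}}\,dr=\frac{e^{-\varepsilon_0}}{\mu\sqrt{2\pi}}<\frac{e^{-\varepsilon_0}}7 .$$

Thus $p-e^{\varepsilon_0}p'>1/2-1/7>1/3$. $\square$
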